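# Free from the Horizon: How Much Can Return-Conditioned Supervised Learning Stitch under All-Policy Coverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) needs no Bellman completeness, but it is widely held to be unable to stitch trajectories and to be misled by stochastic transitions. We determine how much improvement it can guarantee in a finite-horizon MDP with returns in $[0,1]$, when the data come from a Markov behavior policy with all-policy concentrability $C$. Our main tool is a sharp change-of-measure theorem. If the behavior policy is reweighted at every state by factors in $[\theta,1]$, each visitation probability retains at least a $\theta^{C-1}$ fraction of its value, whatever the horizon and the number of states. We find the exact extremal constants in both directions. It follows that one maximum-likelihood fit on binarized returns, followed by a mild reweighting, closes a $1/(eC^2)$ fraction of the gap between the behavior policy and the optimum, up to a polynomial sampling error. This holds in stochastic environments, and the only representation assumption is realizability of that one supervised target. Over long horizons, no algorithm with a Markovian output can guarantee more than $64/C^2$ under these assumptions. Finally, if the fit is repeated accurately on fresh rollouts, it closes a $1-\varepsilon$ fraction in a number of rounds that is exponential in $C$ but independent of the horizon.

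## 1 Introduction

Offline reinforcement learning (RL) aims to produce behavior that is better than the behavior it was shown. In a long task, each logged trajectory usually mixes good and bad decisions. A learner must therefore *stitch*: it must combine good decisions that never occurred together.

Dynamic programming can stitch, but its usual guarantees require Bellman completeness, a closure property that can be lost when the function class grows. RCSL requires only that a fixed supervised target be representable. Zhou et al. (2024) made this contrast precise and gave examples in which RCSL misses the optimum although every state-action pair is covered. Their remedy, MBRCSL, trains on high-return rollouts of a learned model. They left stochastic environments open.

Their examples rule out exact optimality but leave a quantitative question: *with good state-action coverage and only the assumptions of supervised learning, how much of the available improvement can be obtained, and does it vanish as the horizon grows?*

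The familiar methods suggest that it vanishes. Consider $H$ independent binary decisions, each worth $0$ or $1/H$, logged uniformly at random. The optimum is $1$, yet the best of $n$ trajectories has expected return at most $1/2+\sqrt{\ln n/(2H)}$. To gain a constant, the learner must change its behavior at a constant fraction of all steps. This changes trajectory probabilities by exponential factors. In a general MDP, it might carry the agent away from the very states where the gain was to be found.

We show that coverage limits this effect, and we determine the limit exactly. The contributions are as follows. All of them assume all-policy concentrability $C$, rounded up to an integer.

1. We prove that reweighting the behavior policy compounds over $C$ steps rather than $H$, with optimal constants (Theorem 2). The proof splits the data distribution into $C$ ranked policies (Theorem 1).
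2. For a Markov behavior policy, we show that one pass of RCSL with mild guidance closes a $1/(eC^2)$ fraction of the optimality gap, up to sampling error. It needs one realizable target and no model, and transitions may be stochastic (Theorem 3).
3. We show that the order $1/C^2$ is the best horizon-independent guarantee for any algorithm with a Markovian output (Theorem 4).
4. We show that repeating the pass on rollouts approaches the optimum in a horizon-independent number of rounds, provided each fit is accurate (Theorem 5).

### 1.1 Related Work

**Return-conditioned supervised learning.** The guarantees of Brandfonbrener et al. (2022) require nearly deterministic dynamics and coverage of the target return. Paster et al. (2022) and Eysenbach et al. (2022) exhibit failures of conditioning on outcomes. Our algorithm combines known ingredients: one-step improvement (Brandfonbrener et al., 2021), filtering by the sign of the advantage (Wang et al., 2020), and classifier-free guidance (Ho & Salimans, 2022; Frans et al., 2025). Its two-level weights are those of expectile regression, used by Kostrikov et al. (2022). Exact updates of this kind are known not to decrease the return. We determine the fraction of the optimal improvement that can be guaranteed.

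**Coverage without completeness.** Concentrability and completeness suffice for offline RL (Chen & Jiang, 2019). Realizability does not suffice in place of completeness (Foster et al., 2022), even for evaluation from whole trajectories (Jia et al., 2024). Related barriers hold for policy learning (Krishnamurthy et al., 2025; Li, 2026). Conservative policy iteration controls distribution shift with a step size that shrinks with the horizon, and its guaranteed gain per round shrinks too (Kakade & Langford, 2002; Scherrer, 2014). Jia et al. (2025) use concentrability to transfer second moments of additive trajectory functionals, losing a polynomial in $H$.

**Perturbations of Markov chains and branching programs.** The closest antecedents of Theorem 2 count states. They include entrywise bounds for stationary distributions (O'Cinneide, 1993), bounds for balanced inhomogeneous chains (Touri & Nedić, 2014), and the weight lemma for regular branching programs (Braverman et al., 2014; see also Meka et al., 2019; Lee et al., 2022). Theorem 2 allows stochastic transitions and arbitrarily many states, and is exact for every perturbation size.

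## 2 Preliminaries

**Finite-horizon MDPs.** The finite state space is divided into layers $1,\dots,H$. Each state $s$ has a finite action set $\mathcal A(s)$. An action produces a possibly random nonnegative reward and, before step $H$, a random state in the next layer. The total reward of an episode is at most $1$. We discard states that no policy can reach.

**Policies and values.** Policies are Markov. The return-to-go (RTG) at step $h$ is $g_h=\sum_{t\ge h}r_t$. We write $V^\pi$ and $Q^\pi$ for value functions, $A^\pi=Q^\pi-V^\pi$ for the advantage, $J(\pi)$ for the expected return, and $J^*$ for its maximum.

**Occupancies.** Let $d^\pi(s)$ and $d^\pi(s,a)$ be the probabilities of visiting $s$ and $(s,a)$. For a real function $f$ on state-action pairs, put $\langle d,f\rangle=\sum_{s,a}d(s,a)f(s,a)$. Let $Q_f^\pi$ and $A_f^\pi$ denote the action values and advantages when $f$ is the reward. The performance difference identity (Kakade & Langford, 2002) states that

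$$
\langle d^{\pi'},f\rangle-\langle d^\pi,f\rangle=\langle d^{\pi'},A_f^\pi\rangle. \tag{1}
$$

Any convex combination $\nu$ of occupancies is the occupancy of the policy $\nu(s,a)/\sum_b\nu(s,b)$, by induction over layers.

### 2.1 Coverage and Tilted Policies

Let $\beta$ be the behavior policy and $\mu=d^\beta$. The *optimality gap* is $\Gamma=J^*-J(\beta)$.

**Assumption 1 (All-policy concentrability).** For an integer $C\ge2$, we have $d^\pi(s,a)\le C\mu(s,a)$ for every $\pi,s,a$.

Changing a policy at $s$ does not change its probability of reaching $s$. Hence Assumption 1 gives

$$
d^\pi(s)\le C\mu(s,a)\qquad\text{for every }\pi\text{ and every }a\in\mathcal A(s). \tag{2}
$$

In particular, $\mu$ is positive everywhere. The assumption places no bound on the number of states.

**Definition 1 (Tilt).** For $\theta\in(0,1)$, a policy $\pi$ is a *$\theta$-tilt* of $\beta$ if $\pi(a|s)\propto\beta(a|s)\rho(s,a)$ for some weights $\rho(s,a)\in[\theta,1]$.

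We will use the truncated geometric distribution and two associated constants:

$$
w_j=\frac{(1-\theta)\theta^{j-1}}{1-\theta^C}\quad(1\le j\le C),\qquad R_+=Cw_1,\qquad R_-=Cw_C.
$$

Note that $1\le R_+\le C$ and $R_-=\theta^{C-1}R_+$.

### 2.2 Return-Conditioned Supervised Learning

In the RCSL framework of Zhou et al. (2024), the learner receives the triples $(s_h,g_h,a_h)$ of the logged trajectories. A *Markovian return-conditioned policy* starts from a chosen target return. It acts on the current state and on the target minus the rewards received so far.

We binarize the RTG. Draw a label $y_h\sim\mathrm{Bernoulli}(g_h)$, and independently replace it by a blank $\varnothing$ with probability $1/2$. Let $p^\pi(a|s,y)$ be the conditional law of the action given the state and label under $\pi$, defined arbitrarily for labels of probability zero. Thus $p^\pi(\cdot|s,\varnothing)=\pi(\cdot|s)$. When the RTG is binary, the other two labels give the usual RCSL target.

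**Assumption 2 (Realizability).** The learner has a finite class $\mathcal P$ of label-conditioned policies that contains $p^\beta$.

This assumption concerns one fixed function and is preserved when $\mathcal P$ grows.

## 3 Understanding Coverage over Long Horizons

We first show that the data distribution has a decomposition into $C$ policies. We then use it to compare every MDP with a chain of length $C$.

### 3.1 Insight 1: The data split into $C$ ranked policies

**Theorem 1.** *Under Assumption 1, fix an arbitrary ranking $a_1,a_2,\dots$ of the actions at each state. There are policies $\pi_1,\dots,\pi_C$ with the following properties.*

*(i) $\frac1C\sum_{j=1}^C d^{\pi_j}=\mu$.*

*(ii) For every $\theta\in(0,1)$, the occupancy $\nu=\sum_jw_jd^{\pi_j}$ satisfies*

$$
\frac{\nu(s,a_{i+1})}{\mu(s,a_{i+1})}\le\theta\,\frac{\nu(s,a_i)}{\mu(s,a_i)}
$$

*at every state $s$ and for all consecutively ranked actions.*

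Thus reweighting one random index, drawn before the episode starts, shifts the action probabilities at all states simultaneously.

**Proof idea.** Construct the policies forward in time. At each state, give action $a$ capacity $C\mu(s,a)$. The policies take turns, in order of index, filling the best-ranked capacity that remains. By (2), no policy brings more mass than any one action can hold. Moving to the next action therefore advances the index by at least one, in a stochastic sense. Appendix A.1 gives the proof.

### 3.2 Insight 2: Tilts compound over $C$ steps rather than $H$

A product of per-step likelihood ratios gives only $\theta^H\le d^\pi/\mu\le\theta^{-H}$ for a $\theta$-tilt. The next theorem removes the horizon.

**Theorem 2.** *Under Assumption 1, every $\theta$-tilt $\pi$ of $\beta$ has the following properties.*

*(i) For every state-action pair,*

$$
\frac{C(1-\theta)\theta^{C-1}}{1-\theta^C}\;\le\;\frac{d^\pi(s,a)}{\mu(s,a)}\;\le\;\frac{C(1-\theta)}{1-\theta^C}.
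$$

*That is, the ratio lies in $[R_-,R_+]$.*

*(ii) $J(\pi)\le\Phi(J(\beta))$, where $\Phi$ interpolates linearly between the values $\Phi(j/C)=(1-\theta^j)/(1-\theta^C)$, $0\le j\le C$.*

*For every $C$ and $\theta$, and every value of $J(\beta)$ in (ii), each bound is approached by MDPs satisfying Assumption 1 as $H\to\infty$.*

**Proof idea.** Rank the actions by $Q^\pi$ and apply Theorem 1. The policy of $\nu$ favors better actions at least as strongly as $\pi$ does, so it improves on $\pi$. But $\nu$ merely reweights $C$ components whose average is $\mu$, which bounds its value. Rewarding or penalizing a single pair gives (i). The proof and the extremal MDP are in Appendices A.2 and A.3.

**Remark 1 (Total advantage).** Give weight $1$ to actions with $A^\beta>0$ and weight $\theta$ to the others. Differentiating (ii) at $\theta=1$ yields

$$
\langle\mu,|A^\beta|\rangle\le C\,J(\beta)(1-J(\beta)).
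$$

The left side sums over all $H$ steps. This extends the weight lemma of Braverman et al. (2014) to stochastic systems of unbounded width.

**Remark 2 (Exploration).** By (2), $\beta(a|s)\ge1/C$. Any policy that gives every action probability at least $\alpha$ is therefore an $(\alpha/C)$-tilt, and so satisfies $d^\pi\ge(\alpha/C)^{C-1}\mu$. If one policy covers all policies with a horizon-independent constant, then so does every $\varepsilon$-greedy policy with fixed $\varepsilon>0$.

## 4 Guided Return-Conditioned Supervised Learning

Theorem 2 allows a tilt of strength $1/C$ at every state while changing all occupancies by only a constant factor. The label-conditioned policy supplies the direction: an action has positive advantage exactly when it is more likely under label $1$ than under label $0$, provided both labels can occur.

**Algorithm 1: Guided RCSL**

*Input:* triples $(s,g,a)$, a class $\mathcal P$, and $\theta\in(0,1)$.

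1. Replace each RTG $g$ by a label $y$ as in Section 2.2.
2. Choose $\hat p\in\mathcal P$ to maximize $\sum\log p(a|s,y)$.
3. Set $\rho(s,a)=1$ if $\hat p(a|s,1)\ge\hat p(a|s,0)$, and $\rho(s,a)=\theta$ otherwise.
4. Return $\hat\pi(a|s)\propto\hat p(a|s,\varnothing)\rho(s,a)$.

### 4.1 One Pass Closes a Horizon-Independent Fraction of the Gap

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and the data are $n$ independent trajectories of the Markov policy $\beta$. With probability at least $1-\delta$, Algorithm 1 with $\theta=1-1/C$ satisfies*

$$
J(\hat\pi)-J(\beta)\;\ge\;\frac{\Gamma}{eC^2}-9H\sqrt{\frac{\ln(|\mathcal P|/\delta)}{n}}.
$$

In particular, $O(C^4H^2\Gamma^{-2}\log(|\mathcal P|/\delta))$ trajectories suffice to close a $1/(3C^2)$ fraction of the gap. No near-optimal trajectory needs to appear in the data. In the example of Section 1, where $C=2$, the output eventually outperforms every logged trajectory as $H$ grows with this sample size.

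**Proof idea.** Coverage implies that the positive advantages have total $\mu$-mass at least $\Gamma/C$. The tilt collects a $1/C$ share of them wherever the agent goes. By Theorem 2, the agent still visits each pair at least $1/e$ times as often as before. See Appendix B.

**Remark 3 (The strength of guidance matters).** Both extremes fail, even with exact estimates.

- In the example of Section 1, $p^\beta(\cdot|s_h,1)$ picks the better action with probability $\frac12+\frac1{2(H-h+1)}$. Plain conditioning on label $1$ thus closes only an $O(\log H/H)$ fraction.
- Take states and actions $\{0,1\}$, a uniform start and uniform $\beta$, and let action $a$ lead to state $a$. Then $C=4$. In state $1$, actions $0$ and $1$ pay $1/H$ and $0$. In state $0$, they pay $\frac1{2H}+\frac1{H^2}$ and $\frac1{2H}-\frac1{H^2}$. The greedy policy for $Q^\beta$ always plays $0$ and gains $O(1/H)$, whereas alternating gains $1/4-O(1/H)$.

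### 4.2 The Fraction $1/C^2$ Is Optimal

The next result gives the learner more than Theorem 3 does. It receives whole trajectories, the layer of every state, and the exact conditional law of $(a,g)$ given each state under $\beta$. In particular, it knows $p^\beta$, $Q^\beta$, and the policy conditioned on the unbinarized return.

**Theorem 4.** *For every integer $C\ge8$ there is a horizon $H$ with the following property. Fix any sample size $n$ and any algorithm that receives this information and outputs a Markovian return-conditioned policy $\hat\pi$ with a target return. There is an MDP with binary returns and uniform $\beta$, satisfying Assumption 1 and Assumption 2 with $|\mathcal P|=1$, on which $\Gamma\ge1/8$ and*

$$
\mathbb E\,J(\hat\pi)-J(\beta)\le\frac{64\,\Gamma}{C^2}.
$$

The horizon is very large in terms of $C$, and the state space grows with $n$.

**Proof idea.** Most rewarding decisions lie behind a lock whose key has no effect on the returns of $\beta$. Guessing the key costs one factor of $C$. Before the lock, a few identical-looking decisions drive a random walk. A tilt much stronger than $1/C$ pushes this walk to positions from which the lock cannot open, which costs the second factor. A random schedule keeps the learner from separating the two kinds of decision by their time steps. See Appendix C.

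### 4.3 Repeating the Pass with Rollouts

To go further, we can use rollouts, as MBRCSL does. Start with $\pi_0=\beta$. In round $k$, fit $\hat p_k$ to labeled rollouts of $\pi_k$, form $\rho_k$ by line 3 of Algorithm 1, and set $\pi_{k+1}\propto\beta\rho_k$. Every round tilts the original behavior policy, which we take as known here. No round trains on bootstrapped values.

Define the supervised error of $p$ in the true MDP by

$$
\mathrm{err}_\pi(p)=\sum_sd^\pi(s)\Big[V^\pi(s)\,\|(p-p^\pi)(\cdot|s,1)\|_1+(1-V^\pi(s))\,\|(p-p^\pi)(\cdot|s,0)\|_1\Big].
$$

**Theorem 5.** *Under Assumption 1, suppose $\mathrm{err}_{\pi_k}(\hat p_k)\le\xi$ for all $k<K$. Then*

$$
J^*-J(\pi_K)\le\Big(C\theta+(1-\theta^{C-1})^K\Big)\Gamma+\frac{\xi}{\theta^{2(C-1)}}.
$$

*For $\varepsilon\in(0,1)$, the first term is at most $\varepsilon\Gamma$ when $\theta=\varepsilon/(2C)$ and $K\ge(2C/\varepsilon)^{C-1}\ln(2/\varepsilon)$.*

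**Remark 4.** This is a reduction to $K$ supervised problems. Assumption 2 covers only the first of them. Any error of a learned simulator, and any failure to represent a later target, is included in $\xi$.

**Proof idea.** By Theorem 2, each $\theta$-tilt visits every pair at least $\theta^{C-1}$ times as often as any other $\theta$-tilt. Each round therefore collects that share of the improvement still available among tilts. See Appendix B.3.

## 5 Conclusion

Under all-policy coverage, the cumulative effect of reweighting a behavior policy is governed by its concentrability coefficient, however long the episode. This gives RCSL a horizon-independent ability to stitch in stochastic environments. With a Markov behavior policy and one realizable target, the optimal guaranteed fraction for Markovian outputs is $\Theta(1/C^2)$.

All-policy coverage with a small constant is a strong assumption, and it would be useful to know how far it can be weakened. We also leave open whether history-dependent outputs can guarantee a fraction of order $1/C$, and whether the iteration of Section 4.3 really needs exponentially many rounds in $C$.

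## A Proofs for Section 3

### A.1 Proof of Theorem 1

**Construction.** Write $d_j=d^{\pi_j}$. We define the policies layer by layer, maintaining $\sum_jd_j(s)=C\mu(s)$. This holds in the first layer, where all policies have the same state distribution.

Suppose it holds in layer $h$, and fix a state $s$ there. Partition $[0,C\mu(s))$ into consecutive half-open intervals in two ways:

- $I_1,\dots,I_C$, with $|I_j|=d_j(s)$;
- $U_1,U_2,\dots$, with $|U_i|=C\mu(s,a_i)$.

Use the monotone coupling $\pi_j(a_i|s)=|I_j\cap U_i|/|I_j|$, with an arbitrary choice if $I_j$ is empty. Then $d_j(s,a_i)=|I_j\cap U_i|$, so $\sum_jd_j(s,a_i)=C\mu(s,a_i)$. Applying the transition kernel gives the invariant in layer $h+1$. This proves (i).

**Separation.** Fix $s$ and define the nonincreasing function $W(x)=w_j$ for $x\in I_j$. Then

$$
\frac{\nu(s,a_i)}{\mu(s,a_i)}=\frac{C}{|U_i|}\int_{U_i}W.
$$

Let $\ell=\min_i|U_i|$. Each $d_j$ is the occupancy of a policy, so (2) gives $|I_j|\le\ell$. Hence $x+\ell$ lies in a strictly later interval $I_j$ than $x$, whenever both points are in the domain. Consequently $W(x+\ell)\le\theta W(x)$.

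Let $t$ be the common endpoint of $U_i$ and $U_{i+1}$. Then

$$
\frac1{|U_{i+1}|}\int_{U_{i+1}}W\;\le\;\frac1\ell\int_t^{t+\ell}W\;\le\;\frac\theta\ell\int_{t-\ell}^tW\;\le\;\frac\theta{|U_i|}\int_{U_i}W.
$$

The first and last inequalities use the monotonicity of $W$. This proves (ii). ∎

### A.2 Proof of the Bounds in Theorem 2

Fix any real function $f$ on state-action pairs. Rank the actions in nonincreasing order of $Q_f^\pi$. Let $d_1,\dots,d_C$ and $\nu$ be given by Theorem 1, and let $\tilde\pi$ be the policy with occupancy $\nu$. If $\rho$ denotes the weights of $\pi$, then

$$
\frac{\tilde\pi(a_{i+1}|s)/\pi(a_{i+1}|s)}{\tilde\pi(a_i|s)/\pi(a_i|s)}\le\theta\,\frac{\rho(s,a_i)}{\rho(s,a_{i+1})}\le1.
$$

Thus $\tilde\pi/\pi$ and $Q_f^\pi$ are both nonincreasing along the ranking. Their covariance under $\pi(\cdot|s)$ is therefore nonnegative. This covariance equals $\sum_a\tilde\pi(a|s)A_f^\pi(s,a)$. By (1),

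$$
\langle d^\pi,f\rangle\le\sum_{j=1}^Cw_j\langle d_j,f\rangle,\qquad\text{where }\sum_{j=1}^Cd_j=C\mu. \tag{3}
$$

Taking $f$ to be the indicator of $(s,a)$ gives $d^\pi(s,a)\le Cw_1\mu(s,a)$. Taking its negative, with the corresponding decomposition, gives $d^\pi(s,a)\ge Cw_C\mu(s,a)$. This proves (i).

For (ii), take $f$ to be the mean reward. The numbers $x_j=\langle d_j,f\rangle$ lie in $[0,1]$ and sum to $CJ(\beta)$. Under these constraints, $\sum_jw_jx_j$ is maximized by filling the coordinates in order. The maximum is $\Phi(J(\beta))$. ∎

### A.3 Sharpness

**Construction of the MDP.** Consider positions $1,\dots,C$. The states in layer $h$ are the pairs $\{j,j+1\}$ with $1\le j<C$ and $j\equiv h\pmod2$, together with the remaining singletons. An action selects a position in the current state. The next state is the one in the next layer that contains this position. The initial state is the one containing a uniformly random position.

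Let $\beta$ be uniform. The selected position is uniform at every step, so $\mu(s,a)=1/C$ and Assumption 1 holds.

**Analysis.** Let $\pi$ give weights $1$ and $\theta$ to the lower and upper positions of each pair. Since $w_{j+1}=\theta w_j$, every layer preserves the distribution $w$ on positions. The kernel of two successive layers is irreducible and has a positive diagonal. Hence the law of the final position tends to $w$ as $H\to\infty$.

The occupancy ratios at final positions $1$ and $C$ therefore tend to $R_+$ and $R_-$. For (ii), pay $x_j$ for final position $j$ and nothing earlier, where $x$ is the maximizing vector in Appendix A.2. Then $J(\pi)\to\Phi(J(\beta))$. ∎

## B Proofs of Theorems 3 and 5

### B.1 Three Lemmas

Line 3 of Algorithm 1 compares two probability vectors, so it assigns weight $1$ to at least one action in every state.

**Lemma 1.** *Under Assumption 1, let $\pi\propto\beta\rho$, where $\rho\in[\theta,1]$ and $\max_a\rho(s,a)=1$ for every $s$. Put $Z(s)=\sum_a\beta(a|s)\rho(s,a)$ and $c^\pi(s)=d^\pi(s)/(Z(s)\mu(s))$. Then*

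$$
d^\pi(s,a)=c^\pi(s)\rho(s,a)\mu(s,a),\qquad R_-\le c^\pi(s)\le R_+.
$$

*Proof.* The identity follows from the definitions. For the bounds, apply Theorem 2(i) to an action of weight $1$. ∎

Given a policy $\pi$ and weights $\rho$ formed from $\hat p$, call $(s,a)$ *misclassified* if $\rho(s,a)=1$ and $A^\pi(s,a)<0$, or if $\rho(s,a)=\theta$ and $A^\pi(s,a)>0$.

**Lemma 2.** *The set $\mathcal W$ of misclassified pairs satisfies $\sum_{(s,a)\in\mathcal W}d^\pi(s,a)|A^\pi(s,a)|\le\mathrm{err}_\pi(\hat p)$.*

*Proof.* Fix $s$ and write $V=V^\pi(s)$, $p_y=p^\pi(\cdot|s,y)$ and $\hat p_y=\hat p(\cdot|s,y)$. Bayes' rule gives

$$
Vp_1(a)=\pi(a|s)Q^\pi(s,a),\qquad(1-V)p_0(a)=\pi(a|s)(1-Q^\pi(s,a)).
$$

It follows that

$$
\pi(a|s)A^\pi(s,a)=V(1-V)\big(p_1(a)-p_0(a)\big).
$$

At a misclassified pair, $\hat p_1(a)-\hat p_0(a)$ is zero or has the opposite sign to $p_1(a)-p_0(a)$. Therefore

$$
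|p_1(a)-p_0(a)|\le|p_1(a)-\hat p_1(a)|+|p_0(a)-\hat p_0(a)|.
$$

Multiply by $d^\pi(s)V(1-V)$, use $V(1-V)\le\min\{V,1-V\}$, and sum over $\mathcal W$. ∎

Define $\mathrm{err}_\varnothing(p)=\sum_s\mu(s)\|p(\cdot|s,\varnothing)-\beta(\cdot|s)\|_1$. The next lemma is the standard maximum-likelihood bound, arranged to allow dependence within a trajectory.

**Lemma 3.** *In the setting of Theorem 3, with probability at least $1-\delta$,*

$$
\mathrm{err}_\beta(\hat p)+\mathrm{err}_\varnothing(\hat p)\le2H\sqrt{8\ln(|\mathcal P|/\delta)/n}.
$$

*Proof.* For $p\in\mathcal P$, let

$$
b(p)=\frac1H\sum_h\mathbb E\sum_a\sqrt{p(a|s_h,y_h)\,p^\beta(a|s_h,y_h)}.
$$

For one labeled trajectory, put

$$
X=\prod_h\left(\frac{p(a_h|s_h,y_h)}{p^\beta(a_h|s_h,y_h)}\right)^{1/(2H)}.
$$

The arithmetic-geometric mean inequality gives $\mathbb EX\le b(p)$. The likelihood of $p$ is at least that of $p^\beta$ only if the product of the $n$ independent copies of $X$ is at least $1$. By Markov's inequality, this has probability at most $b(p)^n\le e^{-n(1-b(p))}$. A union bound gives $1-b(\hat p)\le\ln(|\mathcal P|/\delta)/n$ with probability at least $1-\delta$.

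Probability vectors satisfy $\|u-v\|_1^2\le8(1-\sum_a\sqrt{u_av_a})$, by Cauchy–Schwarz. Jensen's inequality now yields

$$
\sum_h\mathbb E\|(\hat p-p^\beta)(\cdot|s_h,y_h)\|_1\le H\sqrt{8(1-b(\hat p))},
$$

where the expectation is over a fresh trajectory. The left side equals $(\mathrm{err}_\beta(\hat p)+\mathrm{err}_\varnothing(\hat p))/2$. ∎

### B.2 Proof of Theorem 3

For $\theta=1-1/C$, we have

$$
R_-\ge\theta^{C-1}\ge\frac1e,\qquad R_+=\frac1{1-\theta^C}\le\frac e{e-1}.
$$

Write $A=A^\beta$ and $A_+=\max\{A,0\}$. Identity (1), applied to an optimal policy, and Assumption 1 give $\Gamma\le C\langle\mu,A_+\rangle$.

**Tilting the true behavior policy.** Let $\pi\propto\beta\rho$ with the learned weights. Since $\sum_a\mu(s,a)A(s,a)=0$, identity (1) and Lemmas 1 and 2 give

$$
\begin{aligned}
J(\pi)-J(\beta)&=(1-\theta)\sum_sc^\pi(s)\sum_{a:\rho(s,a)=1}\mu(s,a)A(s,a)\\
&=\frac1C\sum_sc^\pi(s)\Big[\sum_a\mu(s,a)A_+(s,a)-\sum_{a:(s,a)\in\mathcal W}\mu(s,a)|A(s,a)|\Big]\\
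&\ge\frac\Gamma{eC^2}-R_+\mathrm{err}_\beta(\hat p).
\end{aligned}
$$

**Using the estimated behavior policy.** Nonzero nonnegative vectors satisfy

$$
\left\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\right\|_1\le\frac{2\|u-v\|_1}{\|u\|_1}.
$$

Since $\rho\le1$, the total variation distance between $\pi(\cdot|s)$ and $\hat\pi(\cdot|s)$ is thus at most $\|\hat p(\cdot|s,\varnothing)-\beta(\cdot|s)\|_1/Z(s)$. Using $Q^{\hat\pi}\in[0,1]$, identity (1) and Lemma 1, we obtain

$$
J(\pi)-J(\hat\pi)\le\sum_s\frac{d^\pi(s)}{Z(s)}\|\hat p(\cdot|s,\varnothing)-\beta(\cdot|s)\|_1\le R_+\mathrm{err}_\varnothing(\hat p).
$$

Combine the two bounds with Lemma 3, and note that $2\sqrt8\,e/(e-1)<9$. ∎

### B.3 Proof of Theorem 5

**A good tilt exists.** Let $\pi^*$ be a deterministic policy that is optimal from every state, and put $\Delta=-A^{\pi^*}\ge0$. By (1), $\langle\mu,\Delta\rangle=\Gamma$. Let $\pi^\circ$ be the tilt that gives weight $1$ to $\pi^*(s)$ and weight $\theta$ to all other actions. Since $\Delta(s,\pi^*(s))=0$, Lemma 1 gives

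$$
J^*-J(\pi^\circ)=\langle d^{\pi^\circ},\Delta\rangle\le\theta R_+\Gamma\le C\theta\Gamma. \tag{4}
$$

**Progress in one round.** Put $\kappa=R_-/R_+=\theta^{C-1}$ and $e_k=J(\pi^\circ)-J(\pi_k)$. Define

$$
F(s)=\max_{\rho\in[\theta,1]^{\mathcal A(s)}}\sum_a\mu(s,a)\rho(a)A^{\pi_k}(s,a).
$$

The weights of $\pi_k$ make the sum zero, so $F(s)\ge0$. By (1) and Lemma 1, $e_k\le R_+\sum_sF(s)$.

The maximum is attained by giving weight $1$ to positive advantages and weight $\theta$ to negative ones. The learned weights fall short of it only through the set $\mathcal W$ of pairs misclassified for $\pi_k$. Hence

$$
\begin{aligned}
J(\pi_{k+1})-J(\pi_k)&=\sum_sc^{\pi_{k+1}}(s)\Big[F(s)-(1-\theta)\sum_{a:(s,a)\in\mathcal W}\mu(s,a)|A^{\pi_k}(s,a)|\Big]\\
&\ge R_-\sum_sF(s)-\frac{R_+}{R_-}\xi\\
&\ge\kappa e_k-\frac\xi\kappa.
\end{aligned}
$$

The second line uses $\mu\le d^{\pi_k}/R_-$ and Lemma 2.

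Thus $e_{k+1}\le(1-\kappa)e_k+\xi/\kappa$. Since $e_0\le\Gamma$, we get $e_K\le(1-\kappa)^K\Gamma+\xi/\kappa^2$. Adding (4) proves the bound. The last claim follows from $(1-\kappa)^K\le e^{-\kappa K}$. ∎

## C Proof of Theorem 4

The random choice of time scale below follows the selective prediction argument of Drucker (2013) and Qiao & Valiant (2019). Hiding latent states behind random names is also standard; see Foster et al. (2022) and Krishnamurthy et al. (2025).

### C.1 Construction

**Parameters.** Let $L=2\lfloor C/8\rfloor$. Then $L\ge2$ is even and $C/8\le L\le C/4$. Put $\zeta=1/(50L^2)$. Choose integers $m,B,D,M$ such that

$$
m\ge L,\qquad(1-2^{-L})^{\lfloor m/L\rfloor}\le\zeta,\qquad B=2m+1,\qquad D\ge1/\zeta,\qquad M\ge B^2/\zeta^2.
$$

Set $H=DB^M$.

**Schedule.** At the start of an episode, draw $i$ uniformly from $\{1,\dots,M\}$. Divide the horizon into consecutive *blocks* of length $DB^i$, and each block into $B$ equal *segments*. In each of the first $m$ segments of every block, independently select one uniformly random step, called a *walk step*. The latent state records this schedule.

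**Dynamics.** Each block proceeds as follows.

1. A register $x$ is drawn uniformly from $\{1,\dots,L\}$.
2. At a walk step, the state is a *gate* with actions $\{0,1\}$. Action $1$ decreases $x$ by one and action $0$ increases it by one. A move beyond an endpoint leaves $x$ unchanged.
3. The first step of the middle segment is a *lock*. On entry, the register is replaced by the bit $b=\mathbf 1\{x>L/2\}$, and a fresh uniform key in $\{1,\dots,L\}$ is drawn. There are $L$ actions. After action $a$, the key is discarded and the register becomes $o=\mathbf 1\{b=1\text{ and }a\text{ equals the key}\}$.
4. If $o=1$, every step of the last $m$ segments is a gate with actions $\{0,1\}$. These actions do not change the register.

All other steps are *idle*. They have one action and preserve the register.

**Rewards.** After the action at step $h$, a running episode stops with probability $1/(H-h+1)$. On stopping, it pays the chosen action if the state is a gate, and a fair random bit otherwise. It then passes through *dead* states, which have one action and no reward. There are no other rewards.

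The stopping time is uniform on $\{1,\dots,H\}$ and independent of the dynamics. Therefore

$$
2J(\pi)-1=\frac1H\sum_{h=1}^H\mathbb E\big[\mathbf 1\{s_h\text{ is a gate}\}(2a_h-1)\big], \tag{5}
$$

where the expectation refers to the process with stopping disabled. No reward precedes the stop, so a Markovian return-conditioned policy with a fixed target acts as an ordinary Markov policy.

**Names.** Choose an integer $N\ge2nH/\zeta$. Replace each reachable latent state by $N$ copies, and enter a uniformly random copy whenever that state is entered. For each layer and type (gate, lock, idle or dead), assign names from a fixed set to the copies by an independent uniformly random bijection. A name reveals its layer and type. Each choice of bijections defines one MDP.

### C.2 Properties

**Coverage.** The policy has no influence on the schedule, the stopping time, the key or the choice of copy. Given these, under uniform $\beta$:

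- each value of $x$ has probability $1/L$, and there are at most two actions;
- each value of $b$ has probability $1/2$, and there are $L$ actions;
- each value of $o$ has probability at least $1/(2L)$, and there are at most two actions.

Dead states have the same occupancy under every policy. Thus $d^\pi/\mu\le4L\le C$.

**Realizability.** Under $\beta$, the RTG from any state that is not dead is a fair bit. Hence the conditional law of $(a,g)$ depends only on the layer and type. The learner's side information is the same for all bijections, and one singleton class satisfies Assumption 2 for all of them.

**Optimality gap.** We have $J(\beta)=1/2$. Consider the policy that plays $0$ at walk steps, the key at locks, and $1$ at all other gates. Since $m\ge L$, it opens every lock. Walk steps make up at most a $1/D\le\zeta$ fraction of the horizon. By (5),

$$
2\Gamma\ge\frac mB-\zeta\ge\frac14.
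$$

The value of $\Gamma$ does not depend on the bijections.

### C.3 Analysis

Call a policy *blind* if its action distribution depends only on the layer and type.

**Lemma 4.** *Every blind policy satisfies $2J-1\le\frac1{2eL^2}+2\zeta$.*

*Proof.* We first study the walk when action $1$ has a constant probability $\alpha$. Let $u(\alpha)$ be the stationary probability that $x>L/2$. For $\alpha>1/2$, successive stationary probabilities have ratio $(1-\alpha)/\alpha$, so

$$
u(\alpha)\le\left(\frac{1-\alpha}\alpha\right)^{L/2}\le e^{-(2\alpha-1)L}.
$$

Consequently, for every $\alpha\in[0,1]$,

$$
(2\alpha-1)u(\alpha)\le\frac1{eL}. \tag{6}
$$

Any $L$ consecutive moves have the same direction with probability at least $2^{-L}$. Such a run sends all starting positions to the same endpoint. By coupling and the choice of $m$, the walk is within $\zeta$ of stationarity in total variation after $m$ moves.

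Now let $\alpha_h$ be the blind policy's probability of action $1$ at gates in layer $h$, defined arbitrarily if that layer has no gates. Choose a uniform scale and then a uniform block at that scale. Let $\bar\alpha$ be the average of $\alpha_h$ over the block, and $\bar\alpha_j$ its average over segment $j$.

To compare these averages, draw a uniform time $t$. For $0\le i\le M$, let $X_i$ be the average over the aligned interval of length $DB^i$ that contains $t$. Then $X_M,\dots,X_0$ is a martingale in $[0,1]$, so $\sum_{i=1}^M\mathbb E(X_{i-1}-X_i)^2\le1/4$. By Cauchy–Schwarz,

$$
\mathbb E\sum_{j=1}^B|\bar\alpha_j-\bar\alpha|\le\frac B{2\sqrt M}\le\zeta. \tag{7}
$$

Given the block, its walk actions are independent Bernoulli variables with means $\bar\alpha_1,\dots,\bar\alpha_m$. Coupling them with variables of mean $\bar\alpha$ gives

$$
|\Pr(b=1)-u(\bar\alpha)|\le\zeta+\sum_{j\le m}|\bar\alpha_j-\bar\alpha|.
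$$

A blind policy guesses the key with probability $1/L$, independently of $b$. The contribution of the last $m$ segments to this block's average in (5) is therefore

$$
\frac{\Pr(b=1)}{LB}\sum_{j>m+1}(2\bar\alpha_j-1)\le\frac1L\Big[\frac mB\,u(\bar\alpha)(2\bar\alpha-1)+\zeta+\sum_{j=1}^B|\bar\alpha_j-\bar\alpha|\Big].
$$

By (6) and (7), its expectation is at most $1/(2eL^2)+2\zeta/L$. The walk steps contribute at most $\zeta$. Since $L\ge2$, the lemma follows. ∎

**Reduction to blind policies.** Draw the bijections at random. Condition on the training data, the copies they visited, and the algorithm's randomness. This fixes the output policy and its target.

At step $h$ of a test episode, the copy entered has appeared in the training data with probability at most $n/N$. Otherwise, its name is uniform among the unused names of its layer and type, whatever the latent state and the earlier test history. The latter holds because different layers have independent bijections.

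Except with probability $nH/N\le\zeta/2$, the test episode can therefore be coupled with that of a blind policy. This policy averages the output's action distributions over the unused names of each layer and type. Lemma 4 gives

$$
2\,\mathbb EJ(\hat\pi)-1\le\frac1{2eL^2}+3\zeta\le\frac1{4L^2}.
$$

The expectation includes the bijections, so some fixed choice of them satisfies the same bound. On that MDP,

$$
\mathbb EJ(\hat\pi)-J(\beta)\le\frac1{8L^2}\le\frac\Gamma{L^2}\le\frac{64\,\Gamma}{C^2}.\qquad∎
$$
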